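\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Remp}{\hat{R}_{\mathrm{emp}}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
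\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\vzero}{\mathbf{0}}

\title{Consistency of the Hyperbolic Linear Layer:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperbolic linear layer is the basic model for learning a map between two Poincar\'e embeddings.
The main theorem of Hoyos-Idrobo (2020) bounds its generalization gap by an explicit quantity of order $n^{-1/2}$ that does not depend on the dimension.
We give a short proof of this dimension-free rate, for every regularization strength and without the original non-degeneracy assumption.
The proof rests on one observation: in normal coordinates, the loss is a Lipschitz function of only two scalars.
Our constants are not the original ones, because the original inequality is false as printed.
We give a counterexample, which also shows that our exponential dependence on the radius of the targets is optimal.
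In the setting of the original proof, and at any confidence of at least $1/2$, changing the value of one constant repairs the printed inequality.
\end{abstract}

\section{Introduction}
Hierarchical data are often embedded in the Poincar\'e ball~\cite{nickel}, where M\"obius matrix multiplication plays the role of a linear map~\cite{ganea}.
Hoyos-Idrobo~\cite{hoyos} aligns two such embeddings by fitting a map to the gyrobarycenters of an optimal transport (OT) coupling.
The statistical guarantee for this method is Theorem~1 of~\cite{hoyos}: the true risk of a regularized hyperbolic linear layer exceeds its empirical risk by at most $O(n^{-1/2})$, with explicit constants free of the dimension.

The argument in~\cite{hoyos} goes through uniform stability and takes eleven lemmas.
Much of it compensates for the fact that the loss is not convex in the matrix.
We bound the gap on a whole ball of matrices instead.
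There is then no need to compare minimizers, to find a substitute for convexity, or to estimate Lorentz factors.

\paragraph{Our contributions.}
We prove the dimension-free $O(n^{-1/2})$ bound (Theorem~\ref{thm:main}) from the textbook Rademacher inequality and two lemmas of a few lines each.
We do not prove the inequality of~\cite{hoyos} with its printed constants in all cases, since it has counterexamples (Theorem~\ref{thm:counter}).
Corollary~\ref{cor:printed} restores it with one constant changed, and gives ranges of parameters in which no change is needed.
The approximation bound for the transport map, Theorem~2 of~\cite{hoyos}, follows as Corollary~\ref{cor:approx}.

\paragraph{Notation.}
Bold letters stand for vectors and matrices.
The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_{\mathrm{op}}$, and $[n]=\{1,\dots,n\}$.
The variables $\sigma_i,\sigma_i'$ are independent uniform signs.

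\section{Background}
\subsection{Hyperbolic regression}
\paragraph{Normal coordinates.}
The Poincar\'e ball $\sB_s^{\mathrm d}=\{\bx\in\sR^{\mathrm d}:\|\bx\|<s\}$ has curvature $-1/s^2$, and its distance satisfies $d_s(\vzero,\bx)=2s\tanh^{-1}(\|\bx\|/s)$.
We parametrize it by the bijection
\[
\Phi(\bv)=\mathrm{Exp}_{\vzero}(\bv/2)=s\tanh\Bigl(\frac{\|\bv\|}{2s}\Bigr)\frac{\bv}{\|\bv\|},\qquad \Phi(\vzero)=\vzero .
\]
M\"obius matrix multiplication is $\bL^{\otimes_s}\bx=\mathrm{Exp}_{\vzero}(\bL\,\mathrm{Exp}_{\vzero}^{-1}(\bx))$. Thus,
\begin{equation}\label{eq:normal}
\bL^{\otimes_s}\Phi(\bu)=\Phi(\bL\bu),\qquad d_s(\vzero,\Phi(\bv))=\|\bv\| .
\end{equation}
We use two classical facts~\cite{ratcliffe}.
In dimension two, the metric in the polar coordinates $(r,\theta)$ of $\bv$ is $dr^2+s^2\sinh^2(r/s)\,d\theta^2$.
In any dimension, if $\bv$ and $\bw$ have lengths $r,\rho$ and form an angle $\theta$, then
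\begin{equation}\label{eq:cos}
\cosh\frac{d_s(\Phi(\bv),\Phi(\bw))}{s}=\cosh\frac rs\cosh\frac\rho s-\sinh\frac rs\sinh\frac\rho s\cos\theta .
\end{equation}

\paragraph{Risks.}
Let $(\bx_i,\by_i)$, $i\in[n]$, be independent copies of a random pair $(\bx,\by)\in\sB_s^{\mathrm d}\times\sB_s^{\mathrm p}$ with $\|\bx\|\le C_x$ and $\|\by\|\le C_y$, where $0<C_x,C_y<s$.
The corresponding hyperbolic radii are $K_x=2s\tanh^{-1}(C_x/s)$ and $K_y=2s\tanh^{-1}(C_y/s)$.
For $\bL\in\sR^{\mathrm p\times\mathrm d}$, put
\[
R(\bL)=\E\,d_s(\bL^{\otimes_s}\bx,\by),\qquad
\Remp(\bL)=\frac1n\sum_{i=1}^n d_s(\bL^{\otimes_s}\bx_i,\by_i).
\]

\paragraph{Mapping estimation.}
Given $\omega>0$ and a fixed reference matrix $\bK$, the estimator solves
\begin{equation}\label{eq:problem}
\min_{\bL}\ \frac1n\sum_{i=1}^n d_s(\bL^{\otimes_s}\bx_i,\tilde\by_i)+\omega\|\bL-\bK\|_\F^2 .
\end{equation}
We allow any training targets with $\|\tilde\by_i\|\le C_y$, and they may depend on all the data.
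Plain regression is the case $\tilde\by_i=\by_i$.
In the mapping estimation problem of~\cite{hoyos}, $\bL$ is optimized jointly with a coupling $\bM$.
Any joint optimum solves Eq.~\ref{eq:problem} for the gyrobarycenters
\[
\tilde\by_i=B^{\mathrm H}_{\bM}(\bx_i)=\frac12\otimes_s
\frac{\sum_j\bM_{ij}\gamma_j^2\,\by_j}{\sum_j\bM_{ij}(\gamma_j^2-\frac12)},
\qquad \gamma_j^{-2}=1-\frac{\|\by_j\|^2}{s^2},
\]
where $c\otimes_s\Phi(\bv)=\Phi(c\bv)$.
The fraction is a convex combination of the points $\gamma_j^2\by_j/(\gamma_j^2-\frac12)=2\otimes_s\by_j$.
Hence $\|\tilde\by_i\|\le C_y$, and $\tilde\by_i=\by_i$ when $\bM$ is diagonal.

\subsection{Rademacher averages}
For continuous functions $f=(f_1,\dots,f_n)$ on a compact set of matrices $\gW$, write
$\Rad(f)=\E_\sigma\sup_{\bL\in\gW}\sum_i\sigma_if_i(\bL)$.
Suppose that a loss takes values in $[0,M]$ for all $\bL\in\gW$, and let $\ell_i(\bL)$ be its value on the $i$th of $n$ i.i.d.\ samples.
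Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:rad}
\sup_{\bL\in\gW}\bigl(R(\bL)-\Remp(\bL)\bigr)\le\frac2n\,\E\,\Rad(\ell)+M\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
This is the standard consequence of symmetrization and McDiarmid's inequality; see~\cite{bartlett} and~\cite[Theorem~3.3]{mohri}.
It is the only result from learning theory that we use without proof.

\section{Related work}
\paragraph{Uniform stability.}
The Euclidean analysis of mapping estimation~\cite{perrot15,perrot16} relies on uniform stability~\cite{bousquet}, and \cite{hoyos} adapts it to the ball.
Theorem~1 of~\cite{hoyos} concerns optimal solutions with $\|\bL\bx\|^{-1}\le L$ and $\|\bL\by\|^{-1}\le L$.
We read this \emph{non-degeneracy assumption} on the support of the data, since no matrix satisfies it on a whole punctured ball.
The theorem asserts that, with probability $1-\delta$,
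\begin{equation}\label{eq:printed}
\begin{split}
R(\bL)\le{}&\Remp(\bL)+\frac1{\omega n}\Bigl(\frac{N_x^2}{4\omega n}+2N_x+8K_y+1\Bigr)\\
&+\Bigl(\frac2\omega\Bigl(\frac{N_x^2}{4\omega n}+2N_x+1\Bigr)+K_y\Bigl(\frac{K_x+16}{\omega}+1\Bigr)\Bigr)\sqrt{\frac{\ln(1/\delta)}{2n}},
\end{split}
\end{equation}
where $N_x=\sqrt{8\pi s^3LC_x}$.
The proof is written for $\bK=\vzero$, and at least two of its steps fail.
Its Lemma~1, $\sinh^{-1}(x/a)\le\sqrt{\pi x/2}$, is false for small $a$, and its Lemma~8 uses this to discard the Lorentz factors.
Its Lemma~10 averages an error of $2K_y$ per sample to $2K_y/n$.
We know of no other proof and no earlier correction.

\paragraph{Vector-valued predictors.}
The closest tool to ours is Maurer's vector contraction inequality~\cite{maurer}.
Applied to the $\mathrm p$ output coordinates, it loses a factor $\sqrt{\mathrm p}$ on a Frobenius ball.
Magen and Shamir~\cite{magen} show that Lipschitz continuity of the loss alone gives no dimension-free uniform $n^{-1/2}$ rate on such a ball.
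We therefore also use the rotational symmetry of the loss about the direction of the target.

Several ingredients are borrowed.
Lemma~\ref{lem:contraction} and its proof are Maurer's~\cite{maurer}, following Meir and Zhang~\cite{meir}, specialized to two coordinates.
Writing a norm as a Gaussian average is the classical embedding of $\ell_2$ into $L_1$.
Subtracting a quadratic inside the supremum is the device of offset Rademacher complexities~\cite{liang}.
Bounding the minimizer by comparison with a fixed matrix is as in~\cite{perrot15,hoyos}.
Our counterexample gives each sample a private coordinate, as is common in lower bounds~\cite{shalev,magen}.

\paragraph{Learning in hyperbolic spaces.}
Suzuki et al.~\cite{suzuki} obtain Rademacher bounds, exponential in the radius, for learning a hyperbolic embedding of a finite set.
Marconi et al.~\cite{marconi} treat regression with hyperbolic outputs through structured prediction.
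These bounds concern other estimators than Eq.~\ref{eq:problem}.

\section{Analysis of the Hyperbolic Linear Layer}
All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Consistency.}
Define
\[
\Lambda=\frac{\sinh(K_y/s)}{K_y/s}\ge1,\qquad A=K_y+\|\bK\|_{\mathrm{op}}K_x .
\]

\begin{theorem}\label{thm:main}
Let $D>0$ and $\delta\in(0,1)$.
With probability at least $1-\delta$, every matrix with $\|\bL-\bK\|_\F\le D$ satisfies
\begin{equation}\label{eq:main}
R(\bL)\le\Remp(\bL)+\frac{15\,\Lambda DK_x}{\sqrt n}+(A+DK_x)\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
This covers all optimal solutions of Eq.~\ref{eq:problem} if we take $D=\sqrt{A/\omega}$.
When $\bK=\vzero$, we may take $D=\min\{\sqrt{K_y/\omega},\,K_x/\omega\}$.
\end{theorem}

The bound does not involve $\mathrm d$, $\mathrm p$ or $L$.
For fixed radii $K_x,K_y$, the curvature enters only through $\Lambda$, which tends to $1$ in the Euclidean limit $s\to\infty$.

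\paragraph{The original constants.}
Theorem~\ref{thm:main} gives back the form of Eq.~\ref{eq:printed}.

\begin{corollary}\label{cor:printed}
Let $\bK=\vzero$ and $\delta\le1/2$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] every optimal solution of Eq.~\ref{eq:problem} satisfies Eq.~\ref{eq:printed} with $N_x=7\Lambda K_x^2$;
\item[(ii)] every non-degenerate optimal solution satisfies Eq.~\ref{eq:printed} with the original $N_x$, provided that
\[
729\Lambda^2\omega\le K_y\qquad\text{or}\qquad 2\Lambda^2K_x^3\min\{K_y,K_x^2/\omega\}\le s^3 .
\]
\end{enumerate}
\end{corollary}

For fixed radii, part (ii) applies when $\omega$ is small, when $\omega$ is large, and when $s$ is large.
In general, the original value of $N_x$ is too small.

\begin{theorem}\label{thm:counter}
Let $s=\omega=1$, $\bK=\vzero$ and $\tilde\by_i=\by_i$.
For each $n\ge2$ there is a finitely supported distribution in dimension $\mathrm d=\mathrm p=2n+1$, with $K_x=O(\ln n)$ and $K_y=\frac12\ln n+O(1)$, with the following property.
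For every sample of size $n$, every optimal solution of Eq.~\ref{eq:problem} is non-degenerate with $L=5$ and satisfies
\[
R(\bL)\ge\Remp(\bL)+1 .
\]
\end{theorem}

Here the original $N_x$ is at most $\sqrt{40\pi}$, so for fixed $\delta$, Eq.~\ref{eq:printed} predicts a gap of $O(\ln^2n/\sqrt n)$.
It therefore fails with probability one when $n$ is large.
The example is also an instance of the joint problem, because the supervised cost of~\cite[Section~2.1]{hoyos}, zero on matched pairs and infinite otherwise, forces a diagonal coupling.
Finally, $e^{K_y}=O(\sqrt n)$ in the example.
So $\Lambda$ cannot be replaced in Theorem~\ref{thm:main} by $e^{\alpha K_y/s}$ times a polynomial in $K_x,K_y$, for any $\alpha<1$.

\paragraph{Approximation of the transport map.}
Since Theorem~\ref{thm:main} is uniform in $\bL$, the layer may be trained on one set of targets and evaluated on another.
This is what the approximation bound of~\cite{perrot16,hoyos} requires.

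\begin{corollary}\label{cor:approx}
Let $T^*$ be the true transport map.
Let $B_0$ be the true gyrobarycenter mapping, or any fixed measurable map with $\|B_0(\bx)\|\le C_y$.
With probability at least $1-\delta$, every joint optimum $(\hat\bM,\bL)$, with $T(\bx)=\bL^{\otimes_s}\bx$, satisfies
\begin{align*}
\E\,d_s(T(\bx),T^*(\bx))\le{}&\frac1n\sum_{i}d_s\bigl(T(\bx_i),B^{\mathrm H}_{\hat\bM}(\bx_i)\bigr)
+\frac1n\sum_{i}d_s\bigl(B^{\mathrm H}_{\hat\bM}(\bx_i),B_0(\bx_i)\bigr)\\
&+\E\,d_s(B_0(\bx),T^*(\bx))+O(n^{-1/2}),
\end{align*}
where $O(n^{-1/2})$ stands for the last two terms of Eq.~\ref{eq:main} with $D=\sqrt{A/\omega}$.
\end{corollary}

\section{Discussion}
The main conclusion of~\cite{hoyos} stands: the hyperbolic linear layer generalizes at the rate $n^{-1/2}$, whatever the dimension.
The geometric input is one derivative estimate in the hyperbolic plane.
The constant must grow like $e^{K_y/s}$ up to polynomial factors, so targets near the boundary of the ball can require many more samples than Eq.~\ref{eq:printed} suggests.
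We have not optimized the numerical constants.
For $\delta>1/2$ or $\bK\ne\vzero$, we claim Eq.~\ref{eq:main} only, and not the particular form of Eq.~\ref{eq:printed}.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Two lemmas}

\begin{lemma}[The loss in the plane]\label{lem:plane}
For $0\le\rho\le K_y$, the function $\varphi_\rho(a,b)=d_s\bigl(\Phi(a,b),\Phi(\rho,0)\bigr)$ is $\sqrt2\Lambda$-Lipschitz on $\sR^2$.
\end{lemma}
\begin{proof}
Use polar coordinates $(r,\theta)$ for $(a,b)$.
Radial motion has unit speed, so $|\partial_r\varphi_\rho|\le1$.
We can change the angle between the two points by rotating either one about the origin.
Rotating the one of smaller radius $m=\min\{r,\rho\}\le K_y$ gives
\[
|\partial_\theta\varphi_\rho|\le s\sinh(m/s)\le\Lambda m\le\Lambda r,
\]
because $\sinh(t)/t$ is increasing.
Hence $\|\nabla\varphi_\rho\|^2\le1+\Lambda^2\le2\Lambda^2$ away from $(0,0)$ and $(\rho,0)$.
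The claim follows by continuity.
\end{proof}

\begin{lemma}[Contraction~\cite{meir,maurer}]\label{lem:contraction}
Let $h,f_i,a_i,b_i$ be continuous real functions on a compact set $\gW$ such that, for all $i\in[n]$ and $\bL,\bL'\in\gW$,
\[
|f_i(\bL)-f_i(\bL')|\le\max\bigl\{|a_i(\bL)-a_i(\bL')|,\ |b_i(\bL)-b_i(\bL')|\bigr\}.
\]
Then $\E\sup_\gW\bigl(h+\sum_i\sigma_if_i\bigr)\le\E\sup_\gW\bigl(h+\sum_i(\sigma_ia_i+\sigma_i'b_i)\bigr)$.
\end{lemma}
\begin{proof}
Replace the terms one at a time, conditioning on the other signs and absorbing the other terms into $h$.
This reduces the claim to $n=1$.
Put $X=\sigma_1a_1+\sigma_1'b_1$.
The maximum in the hypothesis equals $\E|X(\bL)-X(\bL')|$, so
\begin{align*}
2\,\E\sup(h+\sigma_1f_1)&=\sup_{\bL,\bL'}\bigl[h(\bL)+h(\bL')+f_1(\bL)-f_1(\bL')\bigr]\\
&\le\E\sup_{\bL,\bL'}\bigl[h(\bL)+h(\bL')+|X(\bL)-X(\bL')|\bigr].
\end{align*}
By symmetry in $\bL,\bL'$, we may drop the absolute value.
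What remains is $\E\sup(h+X)+\E\sup(h-X)=2\,\E\sup(h+X)$.
\end{proof}

\subsection{Consistency}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gW=\{\bL:\|\bL-\bK\|_\F\le D\}$.
By Eq.~\ref{eq:normal} and the triangle inequality through $\vzero$, the loss is at most $A+DK_x$ on $\gW$.
In view of Eq.~\ref{eq:rad}, we fix the sample and bound $\Rad(\ell)$, where $\ell_i(\bL)=d_s(\bL^{\otimes_s}\bx_i,\by_i)$.

\emph{Two scalars.}
Write $\bx_i=\Phi(\bu_i)$ and $\by_i=\Phi(\rho_i\bt_i)$, with $\|\bu_i\|\le K_x$, $0\le\rho_i\le K_y$ and $\|\bt_i\|=1$.
Split $\bL\bu_i$ along and across $\bt_i$:
\[
a_i(\bL)=\langle\bL\bu_i,\bt_i\rangle,\qquad b_i(\bL)=\|\bL\bu_i-a_i(\bL)\bt_i\| .
\]
By Eq.~\ref{eq:cos}, a distance depends only on two lengths and an angle, so $\ell_i=\varphi_{\rho_i}(a_i,b_i)$.
By Lemma~\ref{lem:plane}, $\varphi_{\rho_i}$ is $2\Lambda$-Lipschitz for the maximum norm.
Lemma~\ref{lem:contraction} then gives
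\[
\Rad(\ell)\le2\Lambda\bigl(\Rad(a)+\Rad(b)\bigr).
\]
The $a_i$ are linear, so $\Rad(a)=D\,\E\|\sum_i\sigma_i\bt_i\bu_i^\top\|_\F\le DK_x\sqrt n$ by Cauchy--Schwarz.

\emph{The transverse part.}
Let $\bg$ be a standard Gaussian vector in $\sR^{\mathrm p}$, independent of the signs, and put
\[
c_i(\bL)=\langle\bg,\bL\bu_i-a_i(\bL)\bt_i\rangle,\qquad \bq=\bq(\bL)=(\bL-\bK)^\top\bg .
\]
Then $c_i$ is linear, $\E_\bg|c_i|=\sqrt{2/\pi}\,b_i$, and $\E_\bg\|\bq\|^2\le D^2$ on $\gW$.
Moreover,
\[
\sum_i\sigma_ic_i(\bL-\bK)=\langle\bq,\bz\rangle-\langle\bL-\bK,\bZ\rangle_\F,
\]
where $\bz=\sum_i\sigma_i\bu_i$ and $\bZ=\sum_i\sigma_i\langle\bg,\bt_i\rangle\bt_i\bu_i^\top$ satisfy $\E\|\bz\|^2=\E\|\bZ\|_\F^2\le nK_x^2$.
For $\lambda=K_x\sqrt n/(2D)$,
\begin{align*}
\sqrt{2/\pi}\;\Rad(b)
&\le\lambda D^2+\E\sup_{\gW}\Bigl[\sum_i\sigma_i|c_i(\bL)|-\lambda\|\bq\|^2\Bigr]\\
&\le\lambda D^2+\E\sup_{\gW}\Bigl[\sum_i\sigma_ic_i(\bL-\bK)-\lambda\|\bq\|^2\Bigr]\\
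&\le\lambda D^2+\frac{\E\|\bz\|^2}{4\lambda}+D\,\E\|\bZ\|_\F\ \le\ 2DK_x\sqrt n .
\end{align*}
The first line moves $\E_\bg$ outside the supremum.
The second is Lemma~\ref{lem:contraction} for fixed $\bg$, with $h=-\lambda\|\bq\|^2$ and the pair of functions $c_i(\,\cdot-\bK)$ and $0$.
The third uses $\langle\bq,\bz\rangle-\lambda\|\bq\|^2\le\|\bz\|^2/(4\lambda)$.
Altogether,
\[
\frac2n\Rad(\ell)\le\frac{4(1+\sqrt{2\pi})\Lambda DK_x}{\sqrt n}\le\frac{15\,\Lambda DK_x}{\sqrt n},
\]
and Eq.~\ref{eq:main} follows.

\emph{Optimal solutions.}
The objective of Eq.~\ref{eq:problem} is at most $A$ at $\bK$, so any minimizer has $\omega\|\bL-\bK\|_\F^2\le A$.
If $\bK=\vzero$, the same comparison and the triangle inequality also give
\[
\omega\|\bL\|_\F^2\le\frac1n\sum_i\bigl[d_s(\vzero,\tilde\by_i)-d_s(\Phi(\bL\bu_i),\tilde\by_i)\bigr]\le\frac1n\sum_i\|\bL\bu_i\|\le K_x\|\bL\|_\F .\qedhere
\]
\end{proof}

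\subsection{The original constants}
\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Take $D=\min\{\sqrt{K_y/\omega},K_x/\omega\}$ and $\varepsilon=\sqrt{\ln(1/\delta)/(2n)}$.
For $\delta\le1/2$ we have $15/\sqrt n\le26\varepsilon$.
So Theorem~\ref{thm:main} bounds the gap by $(K_y+27\Lambda DK_x)\varepsilon$, and Eq.~\ref{eq:printed} follows whenever
\[
27\Lambda DK_x\le\frac{4N_x}{\omega}+\frac{K_xK_y}{\omega}.
\]
This holds for $N_x=7\Lambda K_x^2$, because $D\le K_x/\omega$.
It holds for any $N_x\ge0$ if $729\Lambda^2\omega\le K_y$, because then $27\Lambda D\le K_y/\omega$.
The remaining condition in (ii) reads $2\Lambda^2K_x^3\omega D^2\le s^3$.
Non-degeneracy gives $1/L\le\|\bL\bx\|\le C_xK_x/\omega$, so under this condition the original $N_x$ satisfies
\[
\Bigl(\frac{4N_x}{\omega}\Bigr)^2\ge\frac{128\pi s^3}{\omega K_x}\ge256\pi(\Lambda DK_x)^2\ge(27\Lambda DK_x)^2 .\qedhere
\]
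\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $\be_0,\dots,\be_{2n}$ be the standard basis.
Set $\tau=1/(4\sqrt n)$ and define $r$ by $\sinh r=8\sqrt n\,\sinh6$, so that $r\ge8$ and $r=\frac12\ln n+O(1)$.
Draw $j$ uniformly from $[2n]$ and let $(\bx,\by)=(\Phi(\bu_j),\Phi(\bw_j))$, where
\[
\bu_j=r\bigl(\be_0+\tfrac14\be_j\bigr),\qquad\bw_j=r(\be_0+\tau\be_j).
\]
The radii are $K_x=r\sqrt{17}/4$ and $K_y=r\sqrt{1+\tau^2}=\frac12\ln n+O(1)$.
Let $J$ be the set of sampled indices, so $|J|\le n$, and let $\bL$ be any minimizer.
One exists because the objective is continuous and coercive.

\emph{Empirical risk.}
The matrix $\be_0\be_0^\top+n^{-1/2}\sum_{j\in J}\be_j\be_j^\top$ sends $\bu_j$ to $\bw_j$ for every $j\in J$, and its squared Frobenius norm is at most $2$.
By optimality,
\begin{equation}\label{eq:two}
\Remp(\bL)+\|\bL\|_\F^2\le2 .
\end{equation}

\emph{True risk.}
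For $j\in[2n]\setminus J$, the column $\bL\be_j$ appears only in the regularizer, so it vanishes.
All unseen inputs thus receive the same prediction $\bp=\Phi(r\bL\be_0)$.
For $j\ne k$, the angle $\theta$ between $\bw_j$ and $\bw_k$ has $\sin(\theta/2)=\tau/\sqrt{2(1+\tau^2)}\ge\tau/2$.
By Eq.~\ref{eq:cos},
\[
\sinh\frac{d_1(\Phi(\bw_j),\Phi(\bw_k))}{2}=\sinh K_y\,\sin\frac\theta2\ge\frac\tau2\sinh r=\sinh6 .
\]
Hence $d_1(\bp,\Phi(\bw_j))+d_1(\bp,\Phi(\bw_k))\ge12$.
Averaging over pairs of unseen indices shows that their mean loss is at least $6$.
They carry at least half of the mass, so $R(\bL)\ge3\ge\Remp(\bL)+1$.

\emph{Non-degeneracy.}
By Eq.~\ref{eq:two}, some $j\in J$ has loss at most $2$, so $\|\bL\bu_j\|\ge r-2$ by Eq.~\ref{eq:normal}.
Let $\bv$ be any of the vectors $\bu_k,\bw_k$.
Then $\|\bv-\bu_j\|\le r\sqrt2/4$ and $\|\bL\|_\F\le\sqrt2$, so $\|\bL\bv\|\ge r/2-2\ge r/4$.
Since $8\le\|\bv\|\le r\sqrt{17}/4$,
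\[
\|\bL\Phi(\bv)\|=\tanh\Bigl(\frac{\|\bv\|}2\Bigr)\frac{\|\bL\bv\|}{\|\bv\|}\ge\frac{\tanh4}{\sqrt{17}}>\frac15 .\qedhere
\]
\end{proof}

\subsection{Mapping estimation}
\begin{proof}[Proof of Corollary~\ref{cor:approx}]
By the triangle inequality,
\[
\E\,d_s(T(\bx),T^*(\bx))\le\E\,d_s(T(\bx),B_0(\bx))+\E\,d_s(B_0(\bx),T^*(\bx)).
\]
Apply Theorem~\ref{thm:main} to the i.i.d.\ pairs $(\bx_i,B_0(\bx_i))$, with training targets $\tilde\by_i=B^{\mathrm H}_{\hat\bM}(\bx_i)$.
It bounds the first term on the right by $\frac1n\sum_id_s(T(\bx_i),B_0(\bx_i))+O(n^{-1/2})$.
The triangle inequality through $\tilde\by_i$ completes the proof.
\end{proof}

\end{document}
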